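# EVERY ANALYTIC CONSTRAINT SYSTEM IS LOCALLY 2-REGULAR AFTER ADDING SLACK VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brezhneva and Tret'yakov treat degenerate inequality constraints by subtracting even powers of slack variables and assuming that the resulting equations are $p$-regular. We ask which problems can be made $p$-regular at a given feasible point if the slack variables may enter in an arbitrary analytic way, and how large $p$ must be. We prove that all finite dimensional problems with real analytic constraints can, and that $p=2$ suffices. The reformulation does not depend on the objective function, and it preserves local and strict local minimality of the given point. If the feasible set has dimension $d\ge1$, one may instead use a single degenerate equation of high order and $d+1$ slack variables. In general, the number $d+1$ cannot be lowered, the order and the number of the degenerate equations cannot both be bounded, and analyticity cannot be replaced by infinite differentiability. For $C^\infty$ equations that are already $p$-regular, we give an explicit 2-regular reformulation with the same first- and second-order factor optimality conditions.

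**Keywords:** degeneracy, $p$-regularity, slack variables, constraint qualifications, optimality conditions, semianalytic sets

**AMS Subject Classification:** 90C30, 90C46, 32B20, 14P15.

## 1. Introduction

Let $x^*$ be a feasible point of the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad g_1(x)\ge0,\dots,g_m(x)\ge0. \tag{1}$$

An equality constraint is counted as two inequalities. If the linear independence constraint qualification holds at $x^*$, the equations $g_i(x)-s_i^2=0$ turn (1) into a regular equality constrained problem. If it fails, these equations are degenerate as well [8]. The $p$-regularity theory [16, 17] handles degenerate equations whose lowest-order Taylor terms have independent gradients at their nonzero common zeros.

Brezhneva and Tret'yakov [6] combined the two devices. They pass to equations $g_i(x)-s_i^{2j}=0$ and derive necessary and sufficient optimality conditions under $p$-regularity assumptions. They also prove that the Mangasarian–Fromovitz constraint qualification (MFCQ) makes the squared slack equations 2-regular along at least one direction. They note that only some degenerate problems are covered, and they stress the case $p>2$.

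Some very simple constraints do not become $p$-regular in this way. For example, no choice of even powers works at the origin for

$$x_1\ge0,\qquad x_2\ge0,\qquad -x_1x_2\ge0,\qquad x\in\mathbb R^3. \tag{2}$$

We return to this example in Section 6.

The *question of this paper* is which problems become $p$-regular when the form of the slack variables is left free, and which values of $p$ are really needed. We keep the property that justifies slack variables in [6, Lemma 2.10]: for every objective function, $x^*$ is a local minimizer if and only if the single point $(x^*,0)$ is a local minimizer of the new problem.

Our answer is that all analytic constraints can be treated, and that $p>2$ is never needed for them. Without any constraint qualification, they can be replaced near $x^*$ by

$$x=x^*+\varphi(s),\qquad Q(s)=0,$$

where $\varphi$ is analytic and $Q$ is a homogeneous quadratic mapping that is 2-regular along *every* nonzero vector of its zero cone. Alternatively, $Q$ can be replaced by one homogeneous polynomial in $d+1$ variables, where $d\geq 1$ is the dimension of the feasible set. In both cases, for a prescribed $\varepsilon>0$, the distance $\|x-x^*\|$ can be kept between constant multiples of $\|s\|^{(1+\varepsilon)k}$ and $\|s\|^k$ for some $k$.

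The closest general result that we know is Hironaka's uniformization theorem [4, 5]. It replaces the feasible set by a manifold, but it replaces $x^*$ by a compact set of points. We show that a single point is enough if a quadratic cone singularity is allowed there, and that some singularity must be allowed.

Section 2 recalls the $p$-regularity theory and defines slack reformulations. Section 3 constructs the reformulation with one degenerate equation. Section 4 reduces $p$-regular systems to 2-regular ones without changing their optimality conditions, and deduces the quadratic reformulation. Section 5 proves that the results are sharp in three respects. Examples are given in Section 6, and related work and limitations are discussed in Section 7.

**Notation.** We take $x^*=0$. Sets and mappings are considered in sufficiently small neighborhoods of the origin. The feasible set of (1) is $X$. Its dimension $d$ is the largest integer such that every neighborhood of $0$ contains a $d$-dimensional submanifold lying in $X$. A *form* is a real homogeneous polynomial. It is *nonsingular* if its gradient does not vanish at any of its nonzero real zeros. We write $a\asymp b$ if $ca\le b\le c^{-1}a$ for a constant $c>0$. Finally, $\mathcal O$ is the ring of convergent real power series in $x_1,\dots,x_n$.

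## 2. The $p$-regularity theory and slack reformulations

### 2.1. Main definitions

Let $F:\mathbb R^N\to\mathbb R^r$ be of class $C^\infty$ with $F(0)=0$, and let $Y=F^{-1}(0)$.

**Definition 2.1.** *The mapping $F$ is $p$-regular at $0$, with orders $1\le p_1,\dots,p_r\le p$, if after an invertible linear transformation of its components*

$$F_i(y)=G_i(y)+G_i^+(y)+O(\|y\|^{p_i+2}),$$

*where $G_i$ and $G_i^+$ are forms of degrees $p_i$ and $p_i+1$, and the gradients $G_1'(h),\dots,G_r'(h)$ are linearly independent at every nonzero point of*

$$H=\{h\in\mathbb R^N\mid G_1(h)=\dots=G_r(h)=0\}.$$

*The equations with $p_i\ge2$ are called degenerate.*

This is [6, Definition 2.3] written in coordinates. The set $H$ is denoted there by $H_p(0)$, and the rows of the $p$-factor operator are $(p_i-1)!\,G_i'(h)$.

The next lemma is the blowing-up construction of [7]. Put $L=H\cap S^{N-1}$ and

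$$M=\{(t,h)\in(-\delta,\delta)\times S^{N-1}\mid t^{-p_i}F_i(th)=0,\ i=1,\dots,r\},$$

where the functions $t^{-p_i}F_i(th)$ are extended smoothly by $G_i(h)$ at $t=0$.

**Lemma 2.2.** *Let $F$ be $p$-regular at $0$ and let $\delta$ be small. Then $M$ is a manifold, analytic if $F$ is analytic, and $t:M\to(-\delta,\delta)$ is a trivial smooth fibration with fiber $L$ over $0$. The mapping $(t,h)\mapsto th$ identifies $M\cap\{t>0\}$ with $Y\cap\{0<\|y\|<\delta\}$, and $F'$ is surjective on the latter set.*

*Proof.* By Euler's identity, the vectors $G_i'(h)$ are tangent to the sphere at $h\in L$. So the equations of $M$ have independent differentials with respect to $h$ along $\{0\}\times L$. By compactness, this remains true on all of $M$ for small $\delta$. Thus $F'(th)$ is surjective for $t\ne0$, and $t$ is a proper submersion, to which Ehresmann's theorem applies. ∎

### 2.2. The factor optimality conditions

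Consider the minimization of a $C^2$ function $f$ on $Y$, where $F$ is $p$-regular. The first-order condition along $h\in H\setminus\{0\}$ is

$$f'(0)=\sum_i\lambda_iG_i'(h)\quad\text{for some }\lambda=\lambda(h). \tag{3}$$

If it holds, put

$$\Lambda(h)=f''(0)[h]^2-2\sum_i\lambda_iG_i^+(h). \tag{4}$$

The multipliers of [6] are $\lambda_i/(p_i-1)!$. The number $\Lambda(h)$ is the second derivative along $h$ of the $p$-factor Lagrange function with the weights $2/(p_i(p_i+1))$. According to [6, Theorem 2.8], conditions (3) and $\Lambda(h)\ge0$ for all $h$ are necessary for a local minimum. Conditions (3) and $\Lambda(h)\ge c\|h\|^2$ for all $h$, with $c>0$, are sufficient.

**Lemma 2.3.** *For $h\in H\setminus\{0\}$, let $T(h)$ be the set of vectors $v$ such that $Y$ contains a smooth curve $th+t^2v+O(t^3)$, $t\ge0$. Then (3) holds if and only if $f'(0)v$ is constant on $T(h)$. In that case $\Lambda(h)=f''(0)[h]^2+2f'(0)v$ for $v\in T(h)$.*

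*Proof.* The function $t^{-p_i-1}F_i(th+t^2v)$ is smooth in $(t,v)$ and equals $G_i'(h)v+G_i^+(h)$ at $t=0$. By the implicit function theorem, $T(h)$ is the nonempty affine space on which these $r$ expressions vanish. Both assertions follow. ∎

### 2.3. Slack reformulations

**Definition 2.4.** *A $C^\infty$ system $F(x,s)=0$ with $s\in\mathbb R^q$, $F(0,0)=0$ and solution set $Y$ is a slack reformulation of the constraints of (1) if the following hold near the origin:*

*(a) if $(x,s)\in Y$, then $x\in X$;*

*(b) if $x^j\in X$ and $x^j\to0$, then for large $j$ there are points $(x^j,s^j)\in Y$ with $s^j\to0$;*

*(c) if $(0,s)\in Y$, then $s=0$.*

The equations $g_i(x)-s_i^{2j}=0$ for the active constraints have these properties. Condition (b) is the openness condition of [12].

**Lemma 2.5.** *For a slack reformulation and any function $f$, the point $0$ is a local minimizer of (1) if and only if $(0,0)$ is a local minimizer of $f(x)$ on $Y$. The same holds for strict local minimizers.*

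*Proof.* The "only if" part follows from (a), together with (c) in the strict case. The "if" part follows from (b). ∎

### 2.4. Two results from algebraic geometry

The first result is Hironaka's embedded resolution [10] for the excellent local ring $\mathcal O/\mathfrak p$, written in the charts of a single blow-up (see [14, Section 1 and Lemma 2.1.4]).

**Theorem 2.6 (Resolution of singularities).** *Let $\mathfrak p\subset\mathcal O$ be a prime ideal and let $g\in\mathcal O\setminus\mathfrak p$. There exist $b_0,\dots,b_\ell\in\mathcal O\setminus\mathfrak p$ with the following property. For each $j$, every localization of $(\mathcal O/\mathfrak p)[b_0/b_j,\dots,b_\ell/b_j]$ at a prime ideal is a regular local ring, in which $g$ is a unit times a monomial in a regular system of parameters.*

The second is the fact that an étale ring map is locally standard étale [13, Tag 00UE], applied to $\mathbb R[w]\to\mathbb R[w,u]/(B)$.

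**Theorem 2.7 (Primitive element).** *Let $B(u,w)=0$ be $\ell$ real polynomial equations in $u\in\mathbb R^\ell$ and parameters $w$. Assume that $B(0)=0$ and that $\partial B/\partial u$ is invertible at $0$, and let $u^0(w)$ be the implicit solution. Then there exist a real polynomial $A(w,\theta)$ in one more scalar variable, with $A(0)=0$ and $\partial A/\partial\theta\,(0)\ne0$, and a rational mapping $U(w,\theta)$ without a pole at $0$, such that $u^0(w)=U(w,\theta)$ at all real zeros of $A$ near the origin.*

## 3. A reformulation with one degenerate equation

In this section the functions $g_i$ are real analytic. If $d=0$, then $0$ is isolated in $X$ by the curve selection lemma, and the regular system $x=0$ is a reformulation. So we assume $d\ge1$.

We first show that a suitable family of arcs can be parametrized by a cone, analytically at the vertex. We then cover $X$ by finitely many such families and join the cones.

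### 3.1. Families of arcs and cones

**Definition 3.1.** *Let $\Psi(x,u,t,w)=0$ be a system of $n+\ell$ equations, where $u\in\mathbb R^\ell$, $t\in\mathbb R$ and $w\in\mathbb R^{d-1}$. Assume that $\Psi$ is polynomial in $(u,t,w)$ with coefficients in $\mathcal O$, that $\Psi(0)=0$, and that $\partial\Psi/\partial(x,u)$ is invertible at $0$. The $x$-component $\xi(t,w)$ of the implicit solution is called an admissible family if $\xi(0,w)\equiv0$.*

We write points of $\mathbb R^{d+1}$ as $s=(s_0,s')$, with $s'=(s_1,\dots,s_d)$.

**Lemma 3.2.** *Let $\xi$ be an admissible family and let $W$ be a neighborhood of $0\in\mathbb R^{d-1}$. There exist a nonsingular form $P$ of degree at least two on $\mathbb R^{d+1}$ with zero cone $C\subset\{\|s'\|\le2|s_0|\}$, a mapping $w:\mathbb R^{d+1}\setminus\{0\}\to W$ homogeneous of degree zero, and a positive definite form $\Delta_0$ of positive degree, such that:*

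*(i) $w(C\setminus\{0\})$ contains a neighborhood of $0$;*

*(ii) for every form $\Delta$ divisible by $\Delta_0$ there is a mapping $\eta$, analytic near $0\in\mathbb R^{d+1}$, with*

$$\xi\big(\Delta(s)^3,w(s)\big)=\Delta(s)^2\eta(s)\quad\text{for all small }s\in C\setminus\{0\}.$$

*Proof.* The proof consists of three parts.

(1) *The starting points of the arcs.* Put $z=(x,u)$. At $t=0$ the implicit solution has the form $z=(0,u^0(w))$. The system $\Psi(0,u,0,w)=0$ is polynomial, and its Jacobian in $u$ has rank $\ell$ at the origin. Hence $\ell$ of its equations determine $u^0(w)$. Let $A$ and $U$ be given by Theorem 2.7. Taking the linear part of $A$ as the new variable $\theta$, we may assume that $A=\theta+{}$(terms of degree at least two).

(2) *The cone.* For a small $\rho>0$ define

$$w(s)=\rho\,\frac{s_0(s_1,\dots,s_{d-1})}{\|s\|^2},\qquad \theta(s)=\rho\,\frac{\|s'\|^2-s_0^2}{\|s\|^2},$$

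$$P(s)=\rho^{-1}\|s\|^{2\deg A}A\big(w(s),\theta(s)\big).$$

Then $P$ is a form of degree $2\deg A$. On the unit sphere it tends to $\|s'\|^2-s_0^2$ in the $C^1$ norm as $\rho\to0$. So for small $\rho$ the form $P$ is nonsingular, $C\subset\{\|s'\|\le2|s_0|\}$, and $w$ takes values in $W$.

The mapping $s\mapsto(w(s),\theta(s))$ vanishes at $(1,0,\dots,0,1)$. Its Jacobian in $s'$ at that point is $\operatorname{diag}(\rho/2,\dots,\rho/2,\rho)$. Its image therefore contains all zeros of $A$ near the origin. These zeros form a graph over a neighborhood of $w=0$, which proves (i).

(3) *Removing the denominators.* Let $\mathcal S$ be the ring of quotients of two forms of equal degree with positive definite denominator. An element of $\mathcal S$ without zeros on $\mathbb R^{d+1}\setminus\{0\}$ is invertible in $\mathcal S$. Put

$$z^0(s)=\big(0,\,U(w(s),\theta(s))\big),\qquad J(s)=\frac{\partial\Psi}{\partial z}\big(z^0(s),0,w(s)\big).$$

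For small $\rho$, the entries of $w$, $z^0$, $J$ and $J^{-1}$ belong to $\mathcal S$. Moreover, the points $(z^0(s),0,w(s))$ stay in a compact subset of a neighborhood in which the implicit solution of $\Psi=0$ is unique.

The $x$-component of $z^0$ is zero, and $\Psi$ is polynomial in the other variables. Hence $\Psi(z^0(s)+\omega,t,w(s))$ is a *finite* sum of convergent series in $(t,\omega)$ multiplied by vectors with entries in $\mathcal S$. Separating from each series its constant term and its terms linear in $\omega$ alone, we obtain

$$\Psi(z^0+\omega,t,w)=\Psi(z^0,0,w)+J(s)\Big(\omega-\sum_ja_j(s)\psi_j(t,\omega)\Big). \tag{5}$$

Here the sum is finite, $a_j\in\mathcal S^{n+\ell}$, and each $\psi_j$ lies in the ideal $(t)+(\omega)^2$. Consequently,

$$\psi_j(\tau^3,\tau^2v)=\tau^3R_j(\tau,v)$$

with $R_j$ analytic near the origin.

Let $\Delta_0$ be $\|s\|^2$ times the product of the denominators of all entries of the $a_j$. If $\Delta_0$ divides $\Delta$, then each $\Delta a_j$ is a polynomial mapping that vanishes at $s=0$. Consider the equation

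$$v=\sum_j(\Delta a_j)(s)\,R_j(\Delta(s),v).$$

Its right-hand side is analytic in $(s,v)$ and vanishes identically for $s=0$. So the equation has an analytic solution $v(s)$ with $v(0)=0$.

For $t=\Delta(s)^3$ and $\omega=\Delta(s)^2v(s)$, the large bracket in (5) vanishes. For $s\in C\setminus\{0\}$, the term $\Psi(z^0,0,w)$ vanishes too, by part (1). By uniqueness, $z^0(s)+\Delta(s)^2v(s)$ is the implicit solution at $(\Delta(s)^3,w(s))$ for all small $s\in C\setminus\{0\}$. Thus (ii) holds with $\eta$ equal to the $x$-component of $v$. ∎

### 3.2. Covering the feasible set

Fix $\varepsilon>0$. We call an admissible family $\xi$ *$\varepsilon$-feasible* if there are an integer $\kappa\ge1$, numbers $c,\delta>0$ and a neighborhood $W$ of $0$ such that

$$\xi(t,w)\in X,\qquad c\,t^{(1+\varepsilon)\kappa}\le\|\xi(t,w)\|\le c^{-1}t^\kappa\qquad(0\le t<\delta,\ w\in W). \tag{6}$$

For every such family, fix these data and the objects provided by Lemma 3.2. The set

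$$\xi\big([0,\delta)\times w(C\setminus\{0\})\big)$$

is called the *sector* of $\xi$. It contains $\xi(t,w)$ for all sufficiently small $w$ and $t\ge0$.

**Lemma 3.3.** *Finitely many sectors contain all nonzero points of $X$ near the origin.*

*Proof.* For an ideal $\mathfrak p\subset\mathcal O$, let $V(\mathfrak p)$ be the germ of its real zero set. We prove the assertion for $X\cap V(\mathfrak p)$ and all $\mathfrak p$. The lemma is the case $\mathfrak p=0$.

(1) *Reduction to a prime ideal.* Suppose that the assertion fails for some ideal. Since $\mathcal O$ is Noetherian, there is an ideal $\mathfrak p$ that is maximal among those for which it fails. Clearly $\|x\|^2\notin\mathfrak p$. The ideal $\mathfrak p$ is prime, because $ab\in\mathfrak p$ implies $V(\mathfrak p)=V(\mathfrak p+(a))\cup V(\mathfrak p+(b))$.

Apply Theorem 2.6 to $g=\|x\|^2\prod_{g_i\notin\mathfrak p}g_i$. By maximality, the assertion holds for $\mathfrak p+(g\,b_0\cdots b_\ell)$. So we reach a contradiction if we cover, near $0$, the set

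$$X^\circ=\{x\in X\cap V(\mathfrak p)\mid g(x)b_0(x)\cdots b_\ell(x)\ne0\}.$$

Put $[b(x)]=[b_0(x):\dots:b_\ell(x)]\in\mathbb{RP}^\ell$. Let $E$ be the compact set of limits of $[b(x^j)]$ along sequences $x^j\in X^\circ$, $x^j\to0$. By compactness, it suffices to fix $a\in E$ and cover the small points $x\in X^\circ$ for which $[b(x)]$ is near $a$.

(2) *A chart at $a$.* After renumbering, $a_0\ne0$. Put $u_i(x)=b_i(x)/b_0(x)-a_i/a_0$ for $i=1,\dots,\ell$. Let $\mathfrak q$ be the kernel of the homomorphism $u_i\mapsto u_i(x)$ from $\mathcal O[u]$ to the fraction field of $\mathcal O/\mathfrak p$. Each element of $\mathfrak q$ vanishes at $(x,u(x))$ for all small $x\in X^\circ$. Since $a\in E$, it also vanishes at the origin.

Let $R$ be the localization of $\mathcal O[u]$ at the ideal $(x,u)$. It is a regular local ring with parameters $x,u$, and its elements are analytic germs. By Theorem 2.6, $R/\mathfrak qR$ is regular, say of dimension $d'$. Hence there are $\Phi_1,\dots,\Phi_{n+\ell-d'}$ and $\zeta_1,\dots,\zeta_{d'}$ in $\mathcal O[u]$, vanishing at the origin, such that:

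- the $\Phi_i$ generate $\mathfrak qR$;
- the Jacobian of $(\Phi,\zeta)$ at the origin is invertible;
- modulo $\mathfrak qR$, the function $g$ is a unit times a monomial in $\zeta$.

By unique factorization, the last property holds also for $\|x\|^2$ and for each $g_i\notin\mathfrak p$.

Thus $\Sigma=\{\Phi=0\}$ is an analytic manifold with coordinates $\zeta$. Denote by $\sigma(\zeta)$ the $x$-component of its point with coordinates $\zeta$. The functions $g_i\in\mathfrak p$ vanish on $\Sigma$. Since $\|x\|^2$ is nonnegative and vanishes at the origin, its monomial has even exponents, not all zero. Therefore

$$\|\sigma(\zeta)\|\asymp|\zeta^\alpha|\quad\text{for some }\alpha\in\mathbb Z_{\ge0}^{d'}\setminus\{0\}. \tag{7}$$

Each point that we have to cover satisfies $(x,u(x))\in\Sigma$. So it equals $\sigma(\zeta)$ for a small $\zeta$, at which all $g_i\notin\mathfrak p$ are positive. This has two consequences.

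First, near such a point of $\Sigma$ we have $b_0\ne0$, and the relations $b_0(u_i+a_i/a_0)-b_i\in\mathfrak q$ give $u=u(x)$. So $\sigma$ is locally an embedding into $X$ there. Such points occur arbitrarily near the origin, whence $d'\le d$.

Second, a unit times a monomial does not change sign on a closed orthant near $0$. So any closed orthant containing $\zeta$ is mapped by $\sigma$ into $X$ near the origin.

There are finitely many orthants, and we may change the signs of the $\zeta_j$. It remains to cover the points $\sigma(\zeta)\ne0$ with $\zeta\ge0$ small, assuming that $\sigma$ maps this orthant into $X$.

(3) *Subdivision of the orthant.* Fix an integer $K\ge|\alpha|/\varepsilon$, where $|\alpha|=\sum_j\alpha_j$. Let $\zeta\in[0,1)^{d'}$ and $\zeta^\alpha>0$. Among the coordinates with $\alpha_j>0$ choose a smallest one, and renumber so that it is $\zeta_{d'}$. Put $t=\zeta_{d'}^{1/K}$. For each $j<d'$ with $\alpha_j>0$ there is an integer $0\le k_j<K$ such that $t^{k_j+1}\le\zeta_j<t^{k_j}$. Hence $\zeta=\mu(t,w)$ for some $w\in[0,1]^{d'-1}$, where

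$$\mu_{d'}=t^K,\qquad \mu_j=\begin{cases}t^{k_j}(t+w_j^2),&\alpha_j>0,\\ w_j^2,&\alpha_j=0,\end{cases}\qquad j<d'. \tag{8}$$

Only finitely many mappings $\mu$ occur. Fix one of them, and put $Z=\{w\in[0,1]^{d'-1}\mid\mu(0,w)=0\}$. For $w^0\in Z$ define

$$\xi(t,w)=\sigma\big(\mu(t,w^0+w)\big),$$

adding $d-d'$ unused components to $w$. By (7), $\xi(0,w)=0$. The family $\xi$ is admissible, since it is determined by the system

$$\Phi(x,u)=0,\qquad \zeta(x,u)-\mu(t,w^0+w)=0.$$

For small $w$ and $t\ge0$ we have $\mu\ge0$, so $\xi\in X$. Moreover, by (7) and (8),

$$\|\xi(t,w)\|\asymp t^\kappa\prod_{j<d'}\big(t+(w_j^0+w_j)^2\big)^{\alpha_j},\qquad \kappa=K\alpha_{d'}+\sum_{j<d',\ \alpha_j>0}k_j\alpha_j\ge K.$$

The product lies between $t^{|\alpha|}$ and a constant, and $|\alpha|\le\varepsilon\kappa$. Thus $\xi$ is $\varepsilon$-feasible.

The zero set of $\mu$ in $[0,1]\times[0,1]^{d'-1}$ is the compact set $\{0\}\times Z$. So $(t,w)$ is close to this set whenever $\mu(t,w)$ is small. The sectors belonging to finitely many points $w^0\in Z$ therefore contain $\sigma(\mu(t,w))$ whenever $\mu(t,w)$ is small. This completes the proof. ∎

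### 3.3. The reformulation

**Theorem 3.4 (One degenerate equation).** *Let $g_1,\dots,g_m$ be real analytic near the feasible point $0$, let $X$ have dimension $d\ge1$, and let $\varepsilon>0$. Then there exist a nonsingular form $P$ on $\mathbb R^{d+1}$, of some degree $p\ge2$, and an analytic mapping $\varphi(s)=O(\|s\|^4)$ such that*

$$x-\varphi(s)=0,\qquad P(s)=0 \tag{9}$$

*is a $p$-regular slack reformulation of the constraints of (1). Moreover, for some integer $k\geq 1$ and some $c>0$, all small solutions of (9) satisfy*

$$c\,\|s\|^{(1+\varepsilon)k}\le\|x\|\le c^{-1}\|s\|^k. \tag{10}$$

*Proof.* Let $\xi_1,\dots,\xi_\nu$ be the families given by Lemma 3.3, with their data $\kappa_j$, $P_j$, $C_j$, $w_j$ and $\Delta_{0j}$. A linear automorphism can move the set $\{\|s'\|\le2|s_0|\}$ into an arbitrarily thin double cone around any line. After a linear change of $s$ for each $j$, we may therefore assume that $C_i\cap C_j=\{0\}$ for $i\ne j$. Then $P=P_1\cdots P_\nu$ is nonsingular, and its zero set is $\bigcup_jC_j$.

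Put

$$\Delta_j=\Big(\Delta_{0j}\prod_{i\ne j}P_i^2\Big)^{N_j},$$

where the positive integers $N_j$ are chosen so that $k=3\kappa_j\deg\Delta_j$ does not depend on $j$. The form $\Delta_j$ vanishes on $C_i$ for $i\ne j$. On $C_j$ it satisfies $\Delta_j(s)\asymp\|s\|^{\deg\Delta_j}$. Let $\eta_j$ be given by Lemma 3.2(ii), and define

$$\varphi=\sum_{j=1}^\nu\Delta_j^2\eta_j.$$

This mapping is analytic, $\varphi(s)=O(\|s\|^4)$, and

$$\varphi(s)=\xi_j\big(\Delta_j(s)^3,w_j(s)\big)\quad\text{for small }s\in C_j\setminus\{0\}.$$

Now (6) gives the estimate (10) and conditions (a) and (c) of Definition 2.4.

To prove (b), let $x\in X\setminus\{0\}$ be small. By Lemma 3.3, $x=\xi_j(t,w_j(\bar s))$ for some $j$, some $t>0$ and some unit vector $\bar s\in C_j$. By (6), $t\to0$ as $x\to0$. Choose $s$ on the ray through $\bar s$ with $\Delta_j(s)^3=t$. Then $\varphi(s)=x$, and $s\to0$ as $x\to0$.

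Finally, the lowest-order terms of (9) are $x_1,\dots,x_n$ and $P(s)$. Since $P$ is nonsingular, the system is $p$-regular. ∎

**Remark 3.5.** Define the order of growth of $f$ as the infimum $\gamma$ of the exponents $\beta>0$ for which $f(x)-f(0)\ge c\|x\|^\beta$ on $X$ near $0$ with some $c>0$. Let $\hat\gamma$ be the corresponding number for $f\circ\varphi$ on $\{P=0\}$. By (10), $k\gamma\le\hat\gamma\le(1+\varepsilon)k\gamma$. So one reformulation retains the orders of growth of all objective functions, up to a common factor and a relative error $\varepsilon$.

**Remark 3.6.** The proof uses only $\dim X\le d$, and sectors of several sets can be joined. Hence the theorem holds for finite unions of feasible sets, that is, for all closed semianalytic germs [4].

## 4. Reduction to the case of $p=2$

### 4.1. Lowering the order of a $p$-regular system

Let $F:\mathbb R^N\to\mathbb R^r$ be of class $C^\infty$ and $p$-regular at $0$, $p\ge2$, written as in Definition 2.1. It is classical that polynomial equations become quadratic when monomials are given names. However, an equation $z=y_iy_j$ has lowest-order term $z$, and this does not in general produce a 2-regular system. We therefore normalize the new variables so that they are homogeneous of degree one.

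For a word $I=(i_1,\dots,i_j)$ in the letters $1,\dots,N$, put $|I|=j$ and $y^I=y_{i_1}\cdots y_{i_j}$. Let $Ii$ be the word $I$ followed by $i$. Introduce a variable $z_0$ and variables $z_I$ for $2\le|I|\le p-1$, and write $z_{(i)}=y_i$. Impose the equations

$$z_0z_{Ii}-z_Iy_i=0\quad(1\le|I|\le p-2,\ 1\le i\le N),\qquad z_0^2-\sum_{1\le|I|\le p-1}z_I^2=0. \tag{11}$$

If $p_j=1$, put $\hat F_j=F_j$. If $p_j\ge2$, use Taylor's formula to write

$$F_j(y)=\sum_{|I|=p_j-1}\sum_ia_{jIi}(y)\,y^Iy_i$$

with smooth coefficients, and put

$$\hat F_j(y,z)=\sum_{|I|=p_j-1}\sum_ia_{jIi}(y)\,z_Iy_i.$$

Let $\hat F=0$ be the system consisting of (11) and $\hat F_1=\dots=\hat F_r=0$. A hat marks the objects of Section 2 for this system.

**Theorem 4.1 (Reduction of the order).** *The mapping $\hat F$ is 2-regular at $0$. The projection $(y,z)\mapsto y$ maps $\hat Y\setminus\{0\}$ two-to-one onto $Y\setminus\{0\}$, and $\hat H\setminus\{0\}$ two-to-one onto $H\setminus\{0\}$. On these sets $\|(y,z)\|\asymp\|y\|$.*

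*Let $f(y)$ be of class $C^2$ and let $\hat h\in\hat H\setminus\{0\}$ project to $h$. Then (3) holds for $\hat F$ along $\hat h$ if and only if it holds for $F$ along $h$. In that case $\hat\Lambda(\hat h)=\Lambda(h)$.*

*Proof.* If $z_0=0$, the last equation in (11) forces all variables to vanish. If $z_0\ne0$, the other equations give $z_I=y^I/z_0^{|I|-1}$, and the last one becomes

$$z_0^2-\sum_{j=1}^{p-1}\|y\|^{2j}z_0^{2-2j}=0. \tag{12}$$

Its solutions are $z_0=\pm\|y\|/\rho$, where $\rho>0$ is defined by $\rho^2+\rho^4+\dots+\rho^{2p-2}=1$. So the nonzero solutions of (11) form two graphs $(y,z)=\iota_\pm(y)$, $y\ne0$. The mappings $\iota_\pm$ are analytic and positively homogeneous of degree one.

The equations (11) have independent gradients on these graphs. Indeed, the first group is triangular in the variables $z_I$ with diagonal entries $z_0$, and the derivative of (12) in $z_0$ is nonzero.

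Let $\hat G_j=G_j$ if $p_j=1$, and let $\hat G_j$ be the quadratic part of $\hat F_j$ otherwise. For $p_j\ge2$ we have

$$\hat F_j\circ\iota_\pm=z_0^{2-p_j}F_j,\qquad \hat G_j\circ\iota_\pm=z_0^{2-p_j}G_j.$$

This proves the statements about $\hat Y$ and $\hat H$. It also shows that the restrictions of the $\hat G_j$ to the two graphs have independent differentials on $\hat H\setminus\{0\}$. Hence $\hat F$ is 2-regular.

Let $\hat h=\iota_\pm(h)$. A smooth curve $y(t)=th+t^2v+O(t^3)$ in $Y$, $t\ge0$, lifts to the smooth curve $t\,\iota_\pm(y(t)/t)$ in $\hat Y$, with initial velocity $\hat h$. Conversely, curves in $\hat Y$ project to curves in $Y$. So $\hat T(\hat h)$ projects onto $T(h)$. Since $f$ depends only on $y$, Lemma 2.3 gives the last two assertions. ∎

Thus, for $C^\infty$ constraints, the $p$-factor conditions of [6, Theorem 2.8] are exactly the 2-factor conditions of an explicit larger problem. This applies in particular to the slack equations of [6] whenever they are $C^\infty$ and $p$-regular.

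### 4.2. The general case

**Theorem 4.2 (2-regular reformulation).** *Under the assumptions of Theorem 3.4, there exist a homogeneous quadratic mapping $Q$, 2-regular at $0$ and with a $d$-dimensional zero cone, and an analytic mapping $\varphi(s)=O(\|s\|^4)$ such that*

$$x-\varphi(s)=0,\qquad Q(s)=0$$

*is a 2-regular slack reformulation of the constraints of (1) satisfying (10).*

*Proof.* Apply Theorem 4.1 to the form $P$ of Theorem 3.4, with constant coefficients $a_{jIi}$. The resulting mapping $Q$ is homogeneous quadratic. Regard $\varphi$ as a function of the enlarged vector of slack variables. The zero cone of $Q$ projects onto that of $P$, as a double covering away from $0$, and the projection changes norms by bounded factors. So (a)–(c) and (10) persist. ∎

As a consequence, local optimality can be expressed by a Lipschitz penalty with a fixed parameter, without a constraint qualification.

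**Corollary 4.3.** *Let $\varphi$ and $Q$ be as in Theorem 4.2, and let $f$ be Lipschitz near $0$. Then $0$ is a local minimizer of (1) if and only if $s=0$ is an unconstrained local minimizer of $f(\varphi(s))+\|Q(s)\|$.*

*Proof.* The "if" part follows from Lemma 2.5. For the converse, let $C=Q^{-1}(0)$. Since $Q'$ is surjective on $C\setminus\{0\}$, compactness gives $\operatorname{dist}(s,C)\le c\|Q(s)\|$ on the unit sphere. By homogeneity, $\operatorname{dist}(s,C)\le c\|Q(s)\|/\|s\|$ for all $s\ne0$.

Let $\bar s\in C$ be nearest to $s$. On the ball of radius $2\|s\|$, the function $f\circ\varphi$ has Lipschitz constant $O(\|s\|^3)$. Hence, for small $s$,

$$f(\varphi(s))\ge f(\varphi(\bar s))-\|Q(s)\|\ge f(0)-\|Q(s)\|.\qquad∎$$

## 5. Sharpness of the results

In this section $F(x,s)=0$ is an arbitrary $p$-regular slack reformulation, not necessarily of the form (9). We use the manifolds $M$ and $L$ of Lemma 2.2, and regard $x$ as a function on $M$ through $(x,s)=th$. By (c), $x\ne0$ wherever $t\ne0$.

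### 5.1. The number of slack variables

**Theorem 5.1.** *Let $d\ge1$, and consider the $d$-dimensional feasible set*

$$X=\Big\{(x_0,x')\in\mathbb R\times\mathbb R^d\ \Big|\ x_0\ge0,\ \prod_{j=1}^3(\|x'\|^2-jx_0^2)=0\Big\}.$$

*For any $p$, every $p$-regular slack reformulation has at least $d+1$ slack variables.*

*Proof.* Let there be $q$ slack variables, and let $h=(h_x,h_s)\in L$. By Lemma 2.2, $Y$ contains a curve $th+o(t)$ defined for both signs of $t$. Since $X$ is a closed cone, $h_x\in X\cap(-X)=\{0\}$. Thus $L\subset\{0\}\times S^{q-1}$.

By (b) and Sard's theorem, $\dim L+1\ge d$. Suppose that $q\le d$. Then $q=d$, and $L$ is open and closed in $S^{d-1}$. So $Y\setminus\{0\}\cong(0,\delta)\times L$ has at most two components. By (a) and (c), its projection meets at most two of the three half-cones that make up $X\setminus\{0\}$. This contradicts (b). ∎

### 5.2. The order and the number of degenerate equations

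**Theorem 5.2.** *Let $e\ge3$ and $X=\{x\in\mathbb R^3\mid x_1^e+x_2^e=x_3^e\}$. The orders of every analytic $p$-regular slack reformulation satisfy*

$$p_1p_2\cdots p_r\ge e.$$

The bound is attained by the defining equation itself. It shows that $p=2$ cannot be replaced by $p=1$ in Theorem 4.2. With one degenerate equation one needs $p\ge e$, and with $p=2$ one needs at least $\log_2e$ degenerate equations.

*Proof.* Let $\Gamma\subset\mathbb{CP}^2$ be the Fermat curve of degree $e$. It is smooth, of genus $(e-1)(e-2)/2\ge1$, and has infinitely many real points. Define $\chi=[x_1:x_2:x_3]:M\cap\{t\ne0\}\to\Gamma$.

(1) *The mapping $\chi$ extends analytically to $M$.* Complexify $M$ to a small ball around a point with $t=0$, and divide $x_1,x_2,x_3$ by their greatest common divisor. Then $\chi$ is holomorphic outside an analytic set of codimension at least two. By Hartogs' theorem, the pullbacks of the holomorphic 1-forms of $\Gamma$ extend to closed holomorphic forms on the ball. Their primitives extend the composition of $\chi$ with the Abel–Jacobi embedding of $\Gamma$. Hence $\chi$ extends.

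(2) *The restriction of $\chi$ to $\{0\}\times L$ is not locally constant.* Lift a sequence tending to $0$ along a ray of $X$, using (b), and pass to a convergent subsequence in $M$. This shows that every real point of $\Gamma$ is a value of $\chi$ on the compact manifold $\{0\}\times L$. So $\chi$ is nonconstant on $L$ near some point $h^0$.

(3) *This restriction is rational.* After renumbering the coordinates of $y=(x,s)$ and multiplying $t$ by a unit, we can describe $M$ near $(0,h^0)$ by $y=t(1,a,b)$, where $b\in\mathbb R^r$ and $\partial G/\partial b$ is invertible. The equations of $M$ take the form

$$G_i(1,a,b)+tG_i^+(1,a,b)+\dots=0,$$

with a polynomial coefficient at each power of $t$. They determine $b=b(t,a)$. Repeated differentiation shows that each derivative $\partial_t^jb(0,a)$ is a polynomial in $(a,b(0,a))$ divided by a power of $\det(\partial G/\partial b)$. The same is therefore true of the Taylor coefficients of $x$ in $t$.

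Let $v(a)$ be the first of these coefficients that is not identically zero. Then $\chi(0,a)=[v(a)]$ wherever $v(a)\ne0$. Choose a point at which $v\ne0$ and $\partial_a\chi(0,a)\ne0$, and a real line in the $a$-space through it along which this derivative is nonzero.

(4) *Comparison of genera.* Consider the complex solutions of $G(1,a,b)=0$ with $a$ on the complexified line. Their irreducible component through the chosen point is an algebraic curve $D$. By Bézout's inequality, $\deg D\le p_1\cdots p_r$. The rational mapping $[v]$ is nonconstant on $D$. It sends a real arc of $D$, and hence all of $D$, into $\Gamma$. By the Riemann–Hurwitz formula and the genus bound for a birational plane projection of $D$,

$$\frac{(e-1)(e-2)}2\le\operatorname{genus}D\le\frac{(\deg D-1)(\deg D-2)}2.$$

Thus $\deg D\ge e$. ∎

### 5.3. The distortion of distances

The next result shows that $\varepsilon=0$ is impossible in (10).

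**Theorem 5.3.** *Let $X=\{x\in\mathbb R^3\mid x_1x_2=x_3^3\}$. For no $p$ and no $k>0$ is there an analytic $p$-regular slack reformulation with $\|x\|\asymp\|(x,s)\|^k$ on $Y$.*

*Proof.* Assume the contrary, so that $\|x\|\asymp|t|^k$ on $M$. Since $x$ is analytic on $M$, the number $k$ is an integer and $x=t^k\psi$, where $\psi$ is analytic and nowhere zero. The equation of $X$ becomes $\psi_1\psi_2=t^k\psi_3^3$.

Lift the feasible points $(\tau^{\sqrt2},\tau^{3-\sqrt2},\tau)$, $\tau\to0^+$, to $M\cap\{t>0\}$, and pass to a sequence converging to a point with $t=0$. The directions of these feasible points tend to $(0,0,1)$, so $\psi_3\ne0$ at the limit point. By unique factorization of analytic germs, $\psi_1$ equals $t^j$ times a unit there, for some integer $j\ge0$. Along the sequence we then have $x_1\asymp t^{k+j}$ and $x_3\asymp t^k$. Hence $\sqrt2=(k+j)/k$, which is impossible. ∎

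## 6. Examples

**Example 6.1.** The constraints $x_1^4\le x_2\le3x_1^4$ are treated in [6, Example 6.1] with $p=4$. The system

$$x_2-2x_1^4-x_1^3s_1=0,\qquad s_1^2+s_2^2-x_1^2=0$$

is a slack reformulation, because the second equation lets $s_1$ range over $[-|x_1|,|x_1|]$. Its lowest-order terms are $x_2$ and $s_1^2+s_2^2-x_1^2$, so it is 2-regular.

The next example illustrates the joining of cones in Theorem 3.4.

**Example 6.2.** Consider the constraints (2). Here $X$ is a union of two half-planes, and $d=2$. For any choice of even powers, the equation $-x_1x_2-s_3^{2j}=0$ has zero gradient at the solutions $x=(0,0,x_3)$, $s=0$. By Lemma 2.2, such a system is not $p$-regular for any $p$.

Put $P_1=s_1^2+s_2^2-s_0^2$ and $P_2=s_1^2+s_2^2-2s_0^2$, and consider

$$x=\big(-s_1^2P_2(s),\ s_1^2P_1(s),\ s_0^3s_2\big),\qquad P_1(s)P_2(s)=0.$$

On the two cones we have, respectively,

$$x=s_0^4(\sin^2\theta,\,0,\,\cos\theta)\quad\text{and}\quad x=s_0^4(0,\,2\sin^2\theta,\,\sqrt2\cos\theta),$$

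where $\theta$ is an angular coordinate. Each cone covers one half-plane, and $\|x\|\asymp\|s\|^4$. This is a 4-regular slack reformulation with three slack variables. Theorem 4.1 converts it into a 2-regular one.

**Example 6.3.** In Theorem 5.2 take $e=2^j$, $j\ge2$. Put $a_0=x_1$ and $b_0=x_2$, and consider

$$x_3a_i=a_{i-1}^2,\quad x_3b_i=b_{i-1}^2\quad(i=1,\dots,j-1),\qquad a_{j-1}^2+b_{j-1}^2=x_3^2.$$

If $x_3=0$, all variables vanish. If $x_3\ne0$, triangular elimination gives the nonsingular equation $(x_1/x_3)^e+(x_2/x_3)^e=1$, and $|a_i|,|b_i|\le|x_3|$. So this is a 2-regular slack reformulation. The least number of degenerate equations in an analytic 2-regular reformulation therefore lies between $j$ and $2j-1$.

The last example shows that Theorems 3.4 and 4.2 fail for $C^\infty$ constraints.

**Example 6.4.** Let $n=m=1$, $g(x)=e^{-1/x^2}\sin(1/x)$ and $g(0)=0$. The origin is not isolated in $X$, but its path component in $X$ is $\{0\}$. By Lemma 2.2, the solution set of a $p$-regular system is path connected near the origin. So conditions (a) and (b) are incompatible, and there is no $p$-regular slack reformulation, even of class $C^\infty$.

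## 7. Comparison with other work and concluding remarks

In the optimality conditions of [1, 6, 11, 16, 17] and in the survey [2], 2-regularity or $p$-regularity is a hypothesis on the problem. Paper [3] uses the theory to reduce degenerate problems to regular systems of equations. Paper [9] responds to the failure of $p$-regularity by generalizing the factor operator. We keep the original definition and change the description of the feasible set.

The closest statement in this literature is [6, Theorem 5.1]. It assumes the MFCQ and obtains 2-regularity along one direction, using only squared slack variables and finite smoothness. Theorem 4.2 requires analytic constraints and allows general slack variables. In return, it needs no constraint qualification and gives 2-regularity along all directions.

Ding and Wright [8] compare optimality conditions for a problem and for its squared slack formulation. Levin, Kileel and Boumal [12] study parametrizations of a feasible set by a smooth manifold, and prove that openness at a point characterizes the preservation of local minimality. Theorem 4.2 is an existence theorem for analytic parametrizations that are open at a given point, with the manifold replaced by a quadratic cone.

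The uniformization theorem [4, Theorem 0.1] represents a closed subanalytic set as a proper analytic image of a manifold, and [5] refines this construction. By Theorem 5.2, the fiber of such a mapping over $x^*$ cannot in general be a single point. As far as we know, uniformization by a cone with a one-point fiber, as in Theorems 3.4 and 4.2, is new.

Besides the results quoted in Section 2, we borrowed two ideas. Absorbing the denominators of an inverse Jacobian by rescaling, as in Lemma 3.2, is the device behind Tougeron's implicit function theorem [15]. The example in Theorem 5.3 is modeled on the degenerating hyperbolas that obstruct uniform analytic parametrization in Yomdin's work [18].

The results have three limitations.

1. They concern one given feasible point, and the reformulated problem may have additional local minimizers elsewhere.
2. The general construction relies on resolution of singularities, and we give no upper bound for $\deg P$ or for the size of $Q$.
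3. In Theorems 3.4 and 4.2 the mapping $\varphi$ vanishes to high order, so (3) holds automatically and $\Lambda=0$. These theorems remove all degeneracy of the constraints beyond order two, but optimality must then be read from higher-order terms of $f\circ\varphi$. For problems that are already $p$-regular, Theorem 4.1 involves no such loss.
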